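# When Do Worst-Case Load Errors Preserve Monotonicity in Demand-Side Management Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In robust demand-side management, each user plans against the worst value of its own load error, while the errors of all users share a quadratic constraint with a common multiplier. We ask when this construction turns a strongly monotone game into a monotone one, allowing any rule for choosing among worst-case errors. For affine marginal costs with matrix $M$, unrestricted loads and errors in a ball, we prove that it does so if and only if $M$ satisfies the Baillon–Haddad inequality $\langle Mx,x\rangle\ge\|Mx\|^2/\|M\|$. Some games without a potential pass this test. For locally Lipschitz marginal costs, we prove that monotonicity is preserved for all small ellipsoids if and only if the game has an exact potential. Among twice continuously differentiable prices of the total load, only affine ones have this property. We also give a single-loop algorithm that solves the robust game with quadratic grid cost whenever all feasible total loads are positive.

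## I. Introduction

Demand-side management lets the users of a smart grid schedule consumption, generation and storage in response to prices. The schedules are computed as equilibria of a game, and the usual distributed algorithms need this game to be monotone.

Zazo, Zazo and Valcarcel Macua [1] added load errors to this model. Each user maximizes its own cost over its own error, the vector of all errors lies in a ball, and the users share one multiplier for that constraint. The worst case is therefore an equilibrium of an inner game with nonconcave objectives. Theorem 3 of [1] states that the robust game is still monotone in the loads. Its proof reuses the Jacobian computed for fixed errors, so it omits the dependence of the errors on the loads. This term matters. Section IV-A gives a strongly monotone two-user game that loses monotonicity at positive loads, although its worst-case error there is unique and smooth.

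This raises the question of which games do stay monotone. We give two exact answers for strongly monotone games.

- With affine marginal costs on the whole load space and errors in a ball, monotonicity is preserved exactly when the cocoercivity constant is the reciprocal of the Lipschitz constant (Theorem 1). The radius plays no role.
- With locally Lipschitz marginal costs, monotonicity is preserved for all small ellipsoids exactly when the game has an exact potential (Theorem 2). Allowing a proximal term does not enlarge this class.

Both results confirm the conclusion of [1] for the cost used there, in the sense of Definition 2 below. The main work lies in the converse statements. The inner game can have several equilibria, and we must rule out every way of choosing among them, including discontinuous ones.

### A. Related Work

The model of [1] builds on the day-ahead games of [2], [3] and on Rosen's normalized equilibria [4]. Reference [5] computes normalized equilibria with nonconvex players. Our concern is how such equilibria vary with the loads.

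In robust game theory [6], each player faces a separate worst case. Sufficient conditions for uniqueness in that setting appear in [7], [8]. Reference [9] treats min-max objectives by adding maximizing players and gives conditions under which the enlarged game is monotone. More recently, [10] proves existence for strategically robust aggregative games and leaves the convergence of its algorithm open. Reference [11, Th. 3] gives a sufficient certificate of weighted strong monotonicity when each player has its own strongly concave adversary. These results do not cover nonconcave maximizers that share a constraint, and we know of no earlier necessary and sufficient condition for that setting.

We borrow several ideas. The Baillon–Haddad theorem [12] says that the inequality in Theorem 1 holds for gradients of smooth convex functions. The easy direction of Theorem 2 rests on the standard fact that a maximum of convex functions is convex. Its converse was suggested by the fact that a monotone map can only jump in the direction normal to the jump surface [13]. Lemma 2 and the algorithm combine the enlarged game of [9] with the eigenvalue shift that convexifies the trust-region problem [14].

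Section II describes the model. Section III states the characterizations and the algorithm, and Section IV applies them to several tariffs. The longer proofs are in the appendices.

## II. Smart Grid Model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball and $\Pi_X$ for the projection onto $X$. The symmetric part of a matrix $A$ is $A_s=(A+A^T)/2$. An *ellipsoid* is a set $S\mathbb B$ with $S$ invertible.

### A. Demand-Side Model

There are $N\ge2$ users and a finite set $H$ of time slots. User $n$ chooses a load profile $l_n$ in a nonempty compact convex set $\Omega_n\subset\mathbb R^{|H|}$, and $\Omega=\prod_n\Omega_n$. The vector of realized loads in slot $h$ is $l(h)+\delta(h)\in\mathbb R^N$, where the error $\delta(h)$ lies in an ellipsoid $\Delta_h$. In the robust game $\mathcal G_m$, user $n$ takes the other loads and errors as given and solves

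$$
\min_{l_n\in\Omega_n}\ \max_{\delta_n:\ \delta(h)\in\Delta_h\ \forall h}\ \sum_{h\in H}f_n^h\big(l(h)+\delta(h)\big). \tag{1}
$$

In [1], each $\Delta_h$ is a ball and

$$
f_n^h(z)=K_h(\mathbf 1^Tz)\,z_n,\qquad K_h>0. \tag{2}
$$

We omit the quadratic error penalty of [1]. On a ball it takes the same value at both ends of the interval available to a user, and it only shifts the multiplier.

Costs and errors separate over slots, so we drop $h$ except when discussing the whole day. The *pseudo-gradient* $F=(\partial f_n/\partial z_n)_{n=1}^N$ collects the marginal costs. Throughout, $F$ is locally Lipschitz on a nonempty open convex set $U$ and is strongly monotone there:

$$
\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad\mu>0.
$$

A map is *monotone* if this inequality holds with $\mu=0$. Loads range over $U_\Delta=\{l:l+\Delta\subset U\}$. The game is *affine* if $U=\mathbb R^N$ and $F(z)=Mz+q$, in which case $M_s\succ0$. For (2), $M=K(I+\mathbf 1\mathbf 1^T)$.

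### B. Worst-Case Errors

**Definition 1.** A vector $\delta\in\Delta$ is a *worst-case error* at $l$ if:

- (W1) for each $n$, the entry $\delta_n$ globally maximizes $f_n(l+\delta)$ subject to $\delta\in\Delta$, with the other entries fixed;
- (W2) $\langle F(l+\delta),\delta'-\delta\rangle\le0$ for all $\delta'\in\Delta$.

Condition (W2) says that the users share one multiplier. These errors are thus the variational solutions of the inner game of [1].

At a worst-case error, the marginal cost $v=F(l+\delta)$ is nonzero. Indeed, at every point of an ellipsoid some user has a nondegenerate feasible interval, and a strictly convex function is not maximized on such an interval at a stationary point. For $\Delta=r\mathbb B$, condition (W2) therefore gives

$$
\delta=r\,v/\|v\|, \tag{3}
$$

that is, $v=\lambda\delta$ with multiplier $\lambda=\|v\|/r$.

### C. Monotonicity of the Robust Game

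**Definition 2.** A *robust pseudo-gradient* on a set of loads is a map

$$
G(l)=F\big(l+\delta(l)\big),
$$

where $\delta(l)$ is a worst-case error at each $l$ in the set. No regularity of $\delta(\cdot)$ is required. The game is *$\Delta$-monotone* if it has a monotone robust pseudo-gradient on $U_\Delta$.

This is the map that users see when the inner game is solved after each load update, as in [1, Alg. 1]. Suppose that $l\in\Omega$ satisfies

$$
\sum_h\langle G_h(l(h)),\,l'(h)-l(h)\rangle\ge0\qquad\forall l'\in\Omega. \tag{4}
$$

Then $l_n$ minimizes the cost of user $n$ for the given errors, and $\delta_n$ maximizes it for the given loads. Hence $(l_n,\delta_n)$ is a saddle point of (1) for every $n$. We call such a pair $(l,\delta)$ a *variational equilibrium* of $\mathcal G_m$.

## III. Worst-Case Analysis of Monotonicity

### A. Errors in a Ball

Recall that $F$ is *$\gamma$-cocoercive*, with $\gamma>0$, if

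$$
\langle F(z)-F(z'),z-z'\rangle\ge\gamma\|F(z)-F(z')\|^2.
$$

Such a map is $1/\gamma$-Lipschitz. For an affine game, the best constant is $\gamma=\lambda_{\min}((M^{-1})_s)$, and $\gamma\|M\|\le1$. We call $M$ *tight* if $\gamma\|M\|=1$, or equivalently if

$$
\langle Mx,x\rangle\ge\|Mx\|^2/\|M\|\qquad\forall x. \tag{5}
$$

Symmetric positive definite matrices are tight.

**Lemma 1.** *Let $M_s\succ0$ and $\gamma=\lambda_{\min}((M^{-1})_s)$. The following are equivalent:*

*a) $M$ is tight.*

*b) $\gamma$ is an eigenvalue of $M^{-1}$.*

*c) $\big\|2M-\|M\|I\big\|\le\|M\|$.*

*In that case $\|M\|$ is an eigenvalue of $M$, and $Mu=\|M\|u$ implies $M^Tu=\|M\|u$.*

*Proof.* Expanding the square of $\|2Mx-\|M\|x\|$ shows that c) is (5). Under a), take a unit vector $x$ with $\|Mx\|=\|M\|$. Then (5) forces equality in the Cauchy–Schwarz inequality, so $Mx=\|M\|x$, which gives b). Under b) we have $\|M\|\ge1/\gamma$, which gives a). Finally, if $M^{-1}u=\gamma u$, then $u$ minimizes the Rayleigh quotient of $(M^{-1})_s$. Hence $(M^{-1})_su=\gamma u$, and so $M^{-T}u=\gamma u$. ∎

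Cocoercivity provides worst-case errors that respect monotonicity, even for nonlinear games.

**Lemma 2.** *Let $F$ be $\gamma$-cocoercive on $\mathbb R^N$, let $\Delta=r\mathbb B$, and consider the equation*

$$
\delta=\Pi_\Delta\big(\gamma F(l+\delta)\big). \tag{6}
$$

*a) It has a solution for every $l$. For any choice of solutions, $l\mapsto F(l+\delta(l))$ is monotone.*

*b) A solution with $\|\delta\|=r$ is a worst-case error, with multiplier $\lambda\ge1/\gamma$.*

*c) A solution with $\|\delta\|<r$ satisfies $\delta=\gamma F(l+\delta)$, and it can exist only if $\gamma\|F(l)\|<r$.*

*Proof.* See Appendix A. ∎

In particular, there is a monotone robust pseudo-gradient on the set $\{l:\gamma\|F(l)\|\ge r\}$. Our first main result decides, for affine games, whether one exists on the whole space.

**Theorem 1.** *Consider an affine game with $M_s\succ0$, and let $r>0$.*

*a) If $M$ is tight, the game is $r\mathbb B$-monotone.*

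*b) If $M$ is not tight, there is a nonempty open set $O$ of loads such that no nonempty open subset of $O$ carries a monotone robust pseudo-gradient for $r\mathbb B$.*

*c) The game is $S\mathbb B$-monotone if and only if $S^TMS$ is tight. If $M\ne M^T$, the invertible matrices $S$ with this property form a nowhere dense set.*

*Proof.* See Appendix B. ∎

In b), worst-case errors may fail to exist, or they may exist and violate monotonicity however they are chosen. By Lemma 2, the set $O$ lies where $\gamma\|F(l)\|\le r$, so it need not meet a given feasible region.

### B. Errors in an Ellipsoid

By Theorem 1c), a nonsymmetric affine game can tolerate only exceptional ellipsoids. We now show that a potential is also necessary for nonlinear games, on any open convex region of loads, however large the marginal costs are there. Recall that the game has an *exact potential* $\Phi$ if $F=\nabla\Phi$ [15].

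**Theorem 2.** *Let $F$ be locally Lipschitz and $\mu$-strongly monotone on an open convex set $U$. The following are equivalent:*

*a) The game has an exact potential on $U$.*

*b) For every ellipsoid $\Delta$, some robust pseudo-gradient on $U_\Delta$ is $\mu$-strongly monotone.*

*c) There is $\varepsilon_0>0$ with the following property. For every ellipsoid $\Delta\subset\varepsilon_0\mathbb B$, there are $\tau\ge0$ and a robust pseudo-gradient $G$ on $U_\Delta$ such that $G+\tau I$ is monotone.*

*Proof.* See Appendix C. ∎

The ellipsoids used in the proof are thin and depend on the game. Their long axis is orthogonal to the vector of marginal costs. When marginal costs are positive, they describe errors that move load from some users to others.

### C. Distributed Algorithm

Equation (6) also removes the need for an inner loop. Let $\Delta_h=r_h\mathbb B$ and $X=\Omega\times\prod_h\Delta_h$. For $x=(l,\delta)$ define

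$$
\Lambda(x)=\big(v_h,\ \delta(h)/\gamma_h-v_h\big)_{h\in H},\qquad v_h=F_h\big(l(h)+\delta(h)\big).
$$

**Algorithm 1** (extragradient method [16] applied to $\Lambda$)

- (S.1) Choose $x^0\in X$ and $0<\sigma<\min_h\gamma_h/3$. Set $i=0$.
- (S.2) Compute $y^i=\Pi_X(x^i-\sigma\Lambda(x^i))$.
- (S.3) Compute $x^{i+1}=\Pi_X(x^i-\sigma\Lambda(y^i))$.
- (S.4) Increase $i$ by one and return to (S.2).

Each user projects onto its own set $\Omega_n$, and a central unit rescales the errors.

**Theorem 3.** *Let each $F_h$ be $\gamma_h$-cocoercive on $\mathbb R^N$. Suppose that each slot satisfies one of these conditions:*

*i) $\gamma_h\|F_h(l(h))\|\ge r_h$ for all $l\in\Omega$.*

*ii) $F_h$ is affine with tight matrix $M_h$, $\gamma_h=1/\|M_h\|$, and some $u_h$ with $M_hu_h=\|M_h\|u_h$ satisfies $\langle u_h,F_h(l(h))\rangle\ne0$ for all $l\in\Omega$.*

*Then Algorithm 1 converges to a variational equilibrium of $\mathcal G_m$.*

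*Proof.* See Appendix A. ∎

For the cost (2), take $u_h=\mathbf 1$. Then $\langle u_h,F_h(l(h))\rangle=K_h(N+1)\mathbf 1^Tl(h)$. Condition ii) thus holds whenever all feasible total loads are positive. This covers every error radius and allows users to sell energy.

## IV. Examples

### A. Loss of Monotonicity at Positive Loads

Let $f_1=z_1(z_1/2+cz_2)$ and $f_2=z_2^2/2$, with $0<c<2$ and $\Delta=r\mathbb B$. The game is strongly monotone, with

$$
M=\begin{pmatrix}1&c\\0&1\end{pmatrix}.
$$

Let $l_1,l_2>0$. The equation $l_2+\delta_2=\lambda\delta_2$ gives $\delta_2\neq0$. Condition (W1) then forces $\delta_2>0$, so $\lambda>1$ and

$$
\delta_2=\frac{l_2}{\lambda-1},\qquad \delta_1=\frac{l_1+cl_2+c\delta_2}{\lambda-1}.
$$

Exactly one $\lambda>1$ gives $\|\delta\|=r$, and the resulting vector satisfies (W1). The worst-case error is therefore unique.

By the implicit function theorem, this error is smooth in $l$ and extends smoothly to $l_2=0$. There $\delta=(r,0)$ and $D\delta=\operatorname{diag}(0,r/l_1)$, so

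$$
DG=\begin{pmatrix}1&c\kappa\\0&\kappa\end{pmatrix},\qquad\kappa=1+r/l_1.
$$

The symmetric part is indefinite exactly when $l_1<c^2r/(4-c^2)$, and it then remains indefinite for small $l_2>0$. For $c=1.9$, an error radius of 11% of $l_1$ already destroys monotonicity.

### B. Individual and Local Prices

**Corollary 1.** *Let $\Delta$ be a ball, and assume that the following games are strongly monotone.*

*a) The game $f_n=K_n(\mathbf 1^Tz)z_n$, with user-specific coefficients $K_n>0$, is $\Delta$-monotone if and only if all $K_n$ are equal.*

*b) Let $W$ be row stochastic with zero diagonal, and let $0<c<2$. The game $f_n=(z_n+c(Wz)_n)z_n$ is $\Delta$-monotone if and only if $W$ is doubly stochastic.*

*Proof.* We apply Theorem 1 and Lemma 1.

a) With $k=(K_n)_n$, the matrix $M=\operatorname{diag}(k)+k\mathbf 1^T$ has positive entries. If it is tight, $\|M\|$ is its Perron root, with an eigenvector $u>0$. Then $0=(M-M^T)u=(\mathbf 1^Tu)k-(k^Tu)\mathbf 1$, so all $K_n$ are equal. Conversely, equal coefficients make $M$ symmetric.

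b) Here $M=2I+cW$ has spectral radius $2+c$, with eigenvector $\mathbf 1$. If $M$ is tight, then $\|M\|=2+c$ and $M^T\mathbf 1=(2+c)\mathbf 1$, so $W^T\mathbf 1=\mathbf 1$. Conversely, a doubly stochastic $W$ has norm one. Then $\|M\|=2+c$ and $\|2M-(2+c)I\|=\|(2-c)I+2cW\|\le2+c$. ∎

A directed ring of at least three users thus stays monotone for every ball, although it has no exact potential.

### C. Nonlinear Prices

**Corollary 2.** *Let $f_n=p(\mathbf 1^Tz)z_n$ with $p$ twice continuously differentiable, and let the game be strongly monotone on $U$. It is $\Delta$-monotone for all sufficiently small ellipsoids if and only if $p$ is affine on $\{\mathbf 1^Tz:z\in U\}$.*

*Proof.* For $m\ne n$ we have $\partial_mF_n-\partial_nF_m=p''(\mathbf 1^Tz)(z_n-z_m)$. This vanishes throughout $U$ exactly when $p''(\mathbf 1^Tz)$ does. Apply Theorem 2. ∎

## V. Conclusion

Shared worst-case errors do not preserve monotonicity in general. Among strongly monotone games, an affine game tolerates a ball on the whole load space exactly when it satisfies the Baillon–Haddad inequality. A game with locally Lipschitz marginal costs tolerates all small ellipsoids exactly when it has an exact potential. The quadratic grid cost of [1] passes both tests, whereas unequal price coefficients fail the first and curved prices fail the second. For nonlinear games with balls only, Lemma 2 gives a sufficient condition, and we do not claim a characterization.

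## Appendix A

*Proof of Lemma 2.* a) Solutions exist by Brouwer's theorem. For any two pairs $(l,\delta)$ and $(l',\delta')$, let $\tilde l,\tilde\delta,\tilde v$ be the differences of the loads, errors and marginal costs. Cocoercivity gives $\langle\tilde v,\tilde l+\tilde\delta\rangle\ge\gamma\|\tilde v\|^2$, and therefore

$$
\langle\tilde v,\tilde l\rangle+\langle\tilde\delta/\gamma-\tilde v,\tilde\delta\rangle\ \ge\ \gamma\|\tilde v-\tilde\delta/\gamma\|^2\ \ge\ 0. \tag{7}
$$

If both pairs solve (6), firm nonexpansiveness of the projection gives $\|\tilde\delta\|^2\le\gamma\langle\tilde v,\tilde\delta\rangle$. The second term on the left of (7) is then nonpositive, so $\langle\tilde v,\tilde l\rangle\ge0$.

b) Equation (6) gives $F(l+\delta)=\lambda\delta$ with $\lambda\ge1/\gamma$, which implies (W2). Consider the function

$$
x\mapsto f_n\big(l+(x,\delta_{-n})\big)-\lambda x^2/2.
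$$

It is concave because $F$ is $1/\gamma$-Lipschitz, and it is stationary at $\delta_n$. Every feasible $x$ satisfies $x^2\le\delta_n^2$, so (W1) follows.

c) A projection that lands in the interior does not move its argument, so $\delta=\gamma F(l+\delta)$. Put $\tilde v=F(l+\delta)-F(l)$. Then

$$
\|\gamma F(l)\|^2=\|\delta-\gamma\tilde v\|^2\le\|\delta\|^2-\gamma^2\|\tilde v\|^2<r^2.\qquad∎
$$

*Proof of Theorem 3.* Summing (7) over the slots shows that $\Lambda$ is monotone. In each slot, the norm of its increment is at most

$$
\sqrt2\|\tilde v\|+\|\tilde\delta\|/\gamma_h\le3\|(\tilde l,\tilde\delta)\|/\gamma_h.
$$

For a monotone $\ell$-Lipschitz map on a nonempty compact convex set, the extragradient method with a step below $1/\ell$ converges to a solution of the variational inequality [16]. At that solution, the load components give the inequality (4) with $v_h$ in place of $G_h(l(h))$, and the error components give (6).

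By Lemma 2b), it remains to exclude $\|\delta(h)\|<r_h$. Under i), Lemma 2c) does so. Under ii), Lemma 2c) would give $\delta(h)=\gamma_hF_h(l(h))+\gamma_hM_h\delta(h)$. Since $\gamma_hM_h^Tu_h=u_h$, taking the inner product with $u_h$ yields $\langle u_h,F_h(l(h))\rangle=0$, a contradiction. ∎

## Appendix B

After translating the loads, we may assume $q=0$. Put $A=M^{-1}$ and $\gamma=\lambda_{\min}(A_s)$. For $v\neq0$ write

$$
\hat v=v/\|v\|,\qquad t=r/\|v\|,\qquad P_v=I-\hat v\hat v^T.
$$

By (3), the marginal cost $v$ at any worst-case error satisfies $l=\Psi(v)$, where

$$
\Psi(v)=Av-r\hat v,\qquad D\Psi(v)=A-tP_v.
$$

The points at which this derivative is monotone form the set

$$
\mathcal P=\{v\ne0:A_s-tP_v\succeq0\}.
$$

For $N\ge2$, let $\gamma\le\gamma_2$ be the two smallest eigenvalues of $A_s$, with orthonormal eigenvectors $u$ and $\phi$. Put $\rho=r/\gamma_2$, and for unit vectors $e$ define the continuous function

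$$
s(e)=r\max_{k\ne0}\frac{\|P_ek\|^2}{\langle A_sk,k\rangle}.
$$

Then $\mathcal P=\{v\neq0:\|v\|\ge s(\hat v)\}$, and $A_s-tP_v\succ0$ whenever $\|v\|>s(\hat v)$. Choosing $k$ in $\operatorname{span}(u,\phi)\cap e^\perp$ shows that $s\ge\rho$, so $\mathcal P$ is closed. Since $\|\Psi(v)-Av\|=r$, bounded sets have bounded preimages under $\Psi$. Hence $\Psi(\mathcal P)$ is closed as well.

The key step is the following lemma.

**Lemma 3.** *Let $N\ge1$ and $A_s\succ0$. If $\Psi(\mathcal P)=\mathbb R^N$, then $\gamma$ is an eigenvalue of $A$.*

*Proof.* We use induction on $N$. The case $N=1$ is trivial, so let $N\ge2$.

Suppose first that $A$ and $A^T$ have a common real unit eigenvector $k$. The eigenvalue $\nu=\langle Ak,k\rangle$ is the same for both, and $A_sk=\nu k$. If $\nu=\gamma$, we are done. Otherwise $\nu>\gamma$ and $u\perp k$.

Given $l\perp k$, choose $v\in\mathcal P$ with $\Psi(v)=l$. Then $(\nu-t)\langle k,v\rangle=0$. If $\langle k,v\rangle\ne0$, then $t=\nu$. In that case the vector $x=\langle k,v\rangle u-\langle u,v\rangle k$ is orthogonal to $v$ and satisfies

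$$
\langle(A_s-tP_v)x,x\rangle=(\gamma-\nu)\langle k,v\rangle^2<0,
$$

which contradicts $v\in\mathcal P$. Thus $v\perp k$. The restriction of $A$ to the invariant subspace $k^\perp$ therefore satisfies the hypothesis, with the same $\gamma$, and induction applies.

Suppose now that $A$ and $A^T$ have no common real eigenvector. We derive a contradiction by finding loads outside $\Psi(\mathcal P)$.

The vector $a=A^T\phi-\gamma_2\phi$ is orthogonal to $\phi$. It is nonzero, since otherwise $\phi$ would be a common eigenvector. Define

$$
\psi(v)=\langle\phi,\Psi(v)\rangle=\langle a,v\rangle+(\gamma_2-t)\langle\phi,v\rangle,
$$

whose gradient is

$$
\nabla\psi(v)=D\Psi(v)^T\phi=a+(\gamma_2-t)\phi+t\langle\phi,\hat v\rangle\hat v. \tag{8}
$$

The shell $\mathcal K=\{v:\rho\le\|v\|\le s(\hat v)\}$ is compact and contains the sphere $\|v\|=\rho$. Let $v^*$ maximize $\psi$ over $\mathcal K$, with value $\psi^*$. Set

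$$
\mathcal W=\{v:\|v\|>\rho,\ \psi(v)>\psi^*\},\qquad \mathcal H=\{l:\langle\phi,l\rangle>\psi^*\}.
$$

The open set $\mathcal W$ does not meet $\mathcal K$. Hence $\mathcal W\subset\mathcal P$, and $D\Psi$ is invertible on $\mathcal W$.

*Step 1: If $\|v\|\ge\rho$ and $\psi(v)=\psi^*$, then $\nabla\psi(v)\ne0$, and $\mathcal W$ coincides with $\{\psi>\psi^*\}$ near $v$.*

If $\|v\|>\rho$, then (8) gives $\langle\nabla\psi(v),\phi\rangle\ge\gamma_2-t>0$, and the second claim is immediate.

If $\|v\|=\rho$, then $v$ maximizes $\psi$ on this sphere, where $\psi=\langle a,\cdot\rangle$. So $\hat v=a/\|a\|$ and $\nabla\psi(v)=a$. Thus $\psi$ increases along rays near $v$. Since $\psi\le\psi^*$ on the sphere, the same bound holds at nearby points inside it.

In both cases, $v$ lies in the closure of $\mathcal W$. In particular $v^*\in\mathcal P\cap\mathcal K$, so $\|v^*\|=s(\hat v^*)$.

*Step 2: $\Psi$ is injective on $\mathcal W$.*

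The map $\Psi:\mathcal W\to\mathcal H$ is a local diffeomorphism. It is also proper. Indeed, if $v_j\in\mathcal W$ and $\Psi(v_j)\to l\in\mathcal H$, then $(v_j)$ is bounded. Each limit point has norm at least $\rho$ and satisfies $\psi>\psi^*$, so it belongs to $\mathcal W$. The number of preimages is therefore constant on the connected set $\mathcal H$.

For large $l$, all preimages have norm greater than $r/\gamma$. Distinct vectors $v,v'$ with such norms satisfy

$$
\langle\Psi(v)-\Psi(v'),v-v'\rangle\ge\Big(\gamma-\frac r{\min(\|v\|,\|v'\|)}\Big)\|v-v'\|^2>0.
$$

Here we used $\|\hat v-\hat v'\|\le\|v-v'\|/\min(\|v\|,\|v'\|)$, which is [1, Lemma 3]. So the constant number of preimages is at most one.

*Step 3: $D\Psi(v^*)$ is invertible.*

Suppose that $D\Psi(v^*)k=0$ with $k\ne0$. The function

$$
g(v)=\langle D\Psi(v)k,k\rangle=\langle Ak,k\rangle-r\Big(\frac{\|k\|^2}{\|v\|}-\frac{\langle v,k\rangle^2}{\|v\|^3}\Big)
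$$

vanishes at $v^*$ and is nonnegative on $\mathcal W$. By Step 1, $\langle\nabla g(v^*),x\rangle\ge0$ whenever $\langle\nabla\psi(v^*),x\rangle>0$. Since $\nabla\psi(v^*)\neq0$, this extends by continuity to the closed half-space.

Both $k$ and $-k$ lie in that half-space, because $\langle\nabla\psi(v^*),k\rangle=\langle\phi,D\Psi(v^*)k\rangle=0$. Therefore

$$
0=\langle\nabla g(v^*),k\rangle=\frac{3r\,\langle v^*,k\rangle\,\|P_{v^*}k\|^2}{\|v^*\|^3}.
$$

We have $tP_{v^*}k=Ak\ne0$, so $k\perp v^*$ and $Ak=tk$. The matrix $A_s-tP_{v^*}$ is positive semidefinite and its quadratic form vanishes at $k$, so also $A_sk=tk$. Then $A^Tk=tk$, and $k$ is a common eigenvector, contrary to our assumption.

*Step 4: $v^*$ is the only point of $\mathcal P$ with image $\Psi(v^*)$.*

Choose a neighborhood $V$ of $v^*$ on which $\Psi$ is a diffeomorphism and on which $\mathcal W$ coincides with $\{\psi>\psi^*\}$. Let $v'\in\mathcal P$ have the same image as $v^*$. By Step 1, there are $v_j\in\mathcal W$ with $v_j\to v'$.

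For large $j$, the point $\Psi(v_j)\in\mathcal H$ has a preimage in $V$. This preimage lies in $\mathcal W$, so it equals $v_j$ by Step 2. These preimages converge to $v^*$, and hence $v'=v^*$.

*Step 5: Conclusion.*

For $j\ge2$, the points $w_j=(1-1/j)v^*$ lie outside $\mathcal P$. By hypothesis, there are $w_j'\in\mathcal P$ with $\Psi(w'_j)=\Psi(w_j)$. This sequence is bounded, and by Step 4 its only limit point is $v^*$. For large $j$, both $w_j$ and $w'_j$ lie in $V$, so they are equal. This is a contradiction. ∎

*Proof of Theorem 1.* a) By Lemma 1, there is $u\ne0$ with $\gamma Mu=u$. For each $l$, take a solution $\delta$ of (6). If $\|\delta\|<r$, then $\delta=\gamma F(l+\delta)$. This equation is unchanged when a multiple of $u$ is added to $\delta$, so we may move $\delta$ to the sphere. Thus (6) always has a solution of norm $r$, and Lemma 2a)–b) gives the claim.

b) By Lemmas 1 and 3, the open set $O=\mathbb R^N\setminus\Psi(\mathcal P)$ is nonempty. Suppose that $G$ is a monotone robust pseudo-gradient on an open ball in $O$. A monotone map on an open subset of $\mathbb R^N$ is differentiable almost everywhere [17], [13].

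At a point $l$ of differentiability, the identity $\Psi\circ G=\mathrm{id}$ gives $D\Psi(G(l))=DG(l)^{-1}$. The symmetric part of $DG(l)$ is positive semidefinite, and hence so is that of its inverse. Thus $G(l)\in\mathcal P$, which contradicts $l\in O$.

c) Substitute $l=S\bar l$ and $\delta=S\bar\delta$, and put $\bar F(\bar z)=S^TF(S\bar z)$. This preserves monotonicity, condition (W2) and the fact that $v\ne0$. It replaces $M$ by $S^TMS$ and $\Delta$ by $\mathbb B$. The proof of b) uses no other property of worst-case errors, so tightness of $S^TMS$ is necessary.

Conversely, suppose that $S^TMS$ is tight, and put $Q=(SS^T)^{-1}$. The construction in a) gives a monotone map $G$ with

$$
G(l)=\lambda Q\delta,\qquad\delta^TQ\delta=1,\qquad\lambda\ge\|S^TMS\|.
$$

Then $\lambda Q\succeq M_s$. Hence $f_n(l+\delta)-\frac\lambda2\delta^TQ\delta$ is concave in $\delta_n$ and stationary at the chosen error. This proves (W1).

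Finally, tightness is a closed condition by Lemma 1c). Suppose it holds on a nonempty open set of matrices $S$. Choose $S$ in this set such that the largest eigenvalue of $S^TM_sS$ is simple, with eigenvector $x$.

For every $R$ near $I$ with $R^TM_sR=M_s$, the matrix $(RS)^TM(RS)$ is tight and has the same symmetric part. The common eigenvector given by Lemma 1 belongs to the largest eigenvalue of that symmetric part, so it is a multiple of $x$. Hence $(M-M^T)RSx=0$.

Take $R=M_s^{-1/2}TM_s^{1/2}$, where $T$ is a rotation near $I$. The vectors $RSx$ then fill an open piece of the surface of an ellipsoid, so they span $\mathbb R^N$. Therefore $M=M^T$. ∎

## Appendix C

*Proof of Theorem 2.* Assume a), with $F=\nabla\Phi$. Let $\delta(l)$ maximize $\Phi(l+\cdot)$ over $\Delta$, with value $V(l)$. Condition (W1) holds because $f_n-\Phi$ does not depend on $z_n$, and (W2) is the first-order condition for the maximum. Strong convexity of $\Phi$ gives

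$$
V(l')\ge\Phi(l'+\delta(l))\ge V(l)+\langle G(l),l'-l\rangle+\tfrac\mu2\|l'-l\|^2.
$$

Adding the same inequality with $l$ and $l'$ exchanged proves b). Clearly b) implies c).

Suppose now that a) fails. We show that c) fails, using only (W2).

*Step 1: Choice of a point and two directions.*

By Rademacher's theorem, $F$ is differentiable almost everywhere. If its Jacobian were symmetric almost everywhere, mollification and the Poincaré lemma would make $F$ a gradient on the convex set $U$. Moreover, $F$ has at most one zero. So there is $z_0\in U$ at which $v_0=F(z_0)\ne0$ and $J=DF(z_0)$ exists and is not symmetric.

The nonzero skew matrix $J-J^T$ has rank at least two. Hence there is a unit vector $d\perp v_0$ with $Jd\ne J^Td$. Both of these vectors have the same inner product $m\ge\mu>0$ with $d$, so they are linearly independent. Choose $w$ with

$$
\langle J^Td,w\rangle=m,\qquad\langle Jd,w\rangle=-1.
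$$

*Step 2: Choice of the ellipsoid.*

Consider

$$
\Delta_\varepsilon=\{\varepsilon\theta d+\varepsilon^3y:\ y\perp d,\ \theta^2+\|y\|^2\le1\}
$$

and the loads $l(\xi)=z_0+\varepsilon\xi w$, with $|\xi|\le2$. For small $\varepsilon$, these loads lie in $U_{\Delta_\varepsilon}$. Uniformly in $\xi$ and $\delta\in\Delta_\varepsilon$,

$$
v=F(l(\xi)+\delta)=v_0+\varepsilon(\xi Jw+\theta Jd)+o(\varepsilon).
$$

In particular, $\langle v,d\rangle=\varepsilon m(\xi+\theta)+o(\varepsilon)$. Condition (W2) with $\delta'=\pm\varepsilon d$ gives

$$
|\langle v,d\rangle|\le\theta\langle v,d\rangle+O(\varepsilon^2).
$$

We may therefore fix $\varepsilon$ so small that $\Delta_\varepsilon\subset\varepsilon_0\mathbb B$ and every worst-case error at every $l(\xi)$ satisfies

$$
|\xi+\theta|-\theta(\xi+\theta)\le\tfrac1{20}, \tag{9}
$$

$$
\big|\varepsilon^{-1}\langle v-v_0,w\rangle-\xi\langle Jw,w\rangle+\theta\big|\le\tfrac1{40}. \tag{10}
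$$

*Step 3: Monotonicity prevents large upward jumps of $\theta$.*

Let $G$ and $\tau$ be as in c), and let $\theta(\xi)$ be the coordinate of the error chosen at $l(\xi)$. For $\xi<\xi'$, monotonicity of $G+\tau I$ gives

$$
\langle G(l(\xi'))-G(l(\xi)),w\rangle\ge-\tau\varepsilon(\xi'-\xi)\|w\|^2.
$$

Together with (10), this yields

$$
\theta(\xi')-\theta(\xi)\le\big(\langle Jw,w\rangle+\tau\|w\|^2\big)(\xi'-\xi)+\tfrac1{20}.
$$

On a sufficiently fine grid $-2=\xi_0<\dots<\xi_k=2$, the values $\theta_i=\theta(\xi_i)$ thus satisfy $\theta_{i+1}\le\theta_i+1/10$.

*Step 4: A large upward jump is necessary.*

By (9), $\theta_0\le-19/20$ and $\theta_k\ge19/20$. Also by (9), $|\theta_i|\le1/2$ implies $|\xi_i+\theta_i|\le1/10$.

Let $i$ be the first index with $\theta_i\ge-1/2$. Then $\theta_i<-2/5$, so $\xi_i>3/10$. Let $j$ be the first index with $\theta_j\ge2/5$. Then $j>i$ and $\theta_j<1/2$, so $\xi_j\le-3/10$. This contradicts $\xi_j>\xi_i$. ∎
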